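# Diffusion coefficient estimation for rough processes: the minimax exponent does not depend on the roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** One path of a scalar stochastic Volterra equation is observed at $n$ equidistant times in $[0,1]$. The kernel $u^{\alpha-1}/\Gamma(\alpha)$, $\alpha\in(1/2,1)$, is known, and the drift is unknown and bounded. The unknown diffusion coefficient is bounded, bounded away from zero, and lies in a known Hölder ball of order $\beta\ge1$. For every $\varepsilon>0$, we construct a minimum contrast estimator of this function with error at most $n^{-\beta/(2\beta+1)+\varepsilon}$, uniformly over the levels where the local time is at least $1/\log n$. We also prove a minimax lower bound of order $(n\log n)^{-\beta/(2\beta+1)}$. The minimax exponent is thus that of ordinary diffusions for every $\alpha$, even when one sampling step moves the process much farther than the bandwidth. The main tools are a reconstruction of nonlinear functionals of the unobserved path and an expansion of the law of the process at fine spatial scales.

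## 1 Introduction

The stochastic Volterra equation
$$X_t=x_0+\int_0^tK(t-s)b_s\,ds+\int_0^tK(t-s)a(X_s)\,dB_s,\qquad K(u)=\frac{u^{\alpha-1}}{\Gamma(\alpha)}\mathbf 1_{u>0},\tag{1}$$
with $\alpha\in(1/2,1)$, has paths of Hölder regularity just below $H=\alpha-1/2$. Such rough processes are used to model volatility, for which values of $H$ near $0.1$ are reported [11].

Gloter and Yoshida [12] proved that a sample with step $h$ determines the semimartingale $\int b\,ds+\int a(X)dB$ up to an error of order $h^{1/2}$, whatever $\alpha$. They deduced an efficient estimator of a drift parameter under small noise. Power variations give estimators of the roughness index and of integrated variances [2, 3]. These works do not estimate the function $a$, and to our knowledge the optimal rate for this problem is not known.

For an ordinary diffusion observed at the times $i/n$, one estimates $a$ by smoothing squared increments. The minimax rate for smoothness $\beta$ is $n^{-\beta/(2\beta+1)}$, obtained with the bandwidth $n^{-1/(2\beta+1)}$ [6, 17, 18]. Two obstacles appear for (1).

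First, a squared increment averages $a^2$ over a spatial range of order $n^{-H}$. This exceeds the bandwidth whenever $H<1/(2\beta+1)$. For $H=0.1$ and Lipschitz $a$, the range is $n^{-1/10}$, while the required resolution is $n^{-1/3}$.

Second, the sample is not Markov. The conditional law of an observation depends on the path between the earlier observations, and interpolation recovers this path only up to $n^{-H}$.

We show that neither obstacle changes the exponent. Assume that $\alpha$ is known, that $b$ is bounded, and that $a$ is bounded, bounded away from zero and of smoothness $\beta\ge1$. Then the rate $n^{-\beta/(2\beta+1)+\varepsilon}$ is attained, for every $\varepsilon>0$, where the local time is at least $1/\log n$ (Theorem 4.1). The exponent cannot be improved (Theorem 4.2).

We overcome the first obstacle by counting sample points. At scales finer than one sampling step, a small perturbation $d$ of $a$ multiplies the density of the process by approximately $1-\gamma d/a$, with an explicit constant $\gamma>0$ (Proposition 4.5). Counts therefore reveal the oscillations of $a$, and squared increments reveal its local level. For diffusions sampled at low frequency, the invariant density plays a related role [13].

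For the second obstacle, we prove a nonlinear counterpart of the reconstruction in [12] (Theorem 3.1). We evaluate a functional on the interpolated path, replace the resulting error by its prediction from an earlier time, and repeat on longer time scales.

Several techniques are borrowed. The prediction formula (4) is that of fractional Brownian motion [20]. Lemma 3.2 is an asymptotic strong Feller estimate in the sense of [15]; see [14, 16, 21] for related couplings and gradient formulas. The density bounds refine the freezing method of [4, 7], which was applied to Volterra processes in [9, 10]. Iterated bias correction is used for other problems in [19]. The lower bound uses a coupling by change of measure, as in [22].

Section 2 describes the model. Section 3 treats the reconstruction of functionals, and Section 4 the estimation of $a$. The estimates on densities and local times are proved in the Appendix.

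## 2 Model

Fix $\alpha\in(1/2,1)$, $\beta\ge1$ and $\Lambda>1$, and let $k=\lceil\beta\rceil-1$. Let $\mathcal A_\beta$ be the set of functions $a:\mathbb R\to[\Lambda^{-1},\Lambda]$ whose derivatives of order $1,\dots,k$ are bounded by $\Lambda$ and which satisfy $|a^{(k)}(x)-a^{(k)}(y)|\le\Lambda|x-y|^{\beta-k}$. Note that $\mathcal A_\beta\subset\mathcal A_1$.

**(A)** The function $a$ belongs to $\mathcal A_\beta$, and $b$ is progressively measurable with $|b|\le\Lambda$.

Equation (1) then has a unique continuous solution [23]. We observe $X_{t_i}$ for $i=0,\dots,n$, where $t_i=ih$ and $h=1/n$.

A sequence is *negligible* if it is $O(n^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Girsanov's theorem and the Cauchy–Schwarz inequality, a property of the path that holds w.o.p. for $b=0$ holds w.o.p. uniformly in $b$. In the proofs we therefore take $b=0$ and, by translation, $x_0=0$.

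We write $\star$ for convolution in time and $*$ for convolution in space. The kernel $L(u)=u^{-\alpha}/\Gamma(1-\alpha)$ satisfies $K\star L=1$.

We use two standard estimates. Let $a,a'\in\mathcal A_1$, let $f,f'$ be continuous and deterministic, and let $X=f+K\star(a(X)dB)$ and $X'=f'+K\star(a'(X')dB)$. The Burkholder–Davis–Gundy, Gronwall and Kolmogorov inequalities give, for $T\le1$,
$$\Big\|\sup_{t\le T}|X'_t-X_t-(f'-f)(t)|\Big\|_{L^p}\le C_pT^H\Big(\sup_{[0,T]}|f'-f|+\|a'-a\|_\infty\Big).\tag{2}$$
If instead $X'=f+K\star(a(X')dB+v\,dt)$ with $v$ progressively measurable, then the laws of the paths satisfy
$$\mathrm{TV}(X,X')^2\le C\,\mathbb E\int_0^1v_t^2\,dt.\tag{3}$$
To see this, stop $v$ when $\int v^2$ reaches a given level, apply Girsanov's theorem and Pinsker's inequality, and let the level tend to infinity.

### 2.1 The past as a Markov state

A *past* is a bounded continuous function $\omega$ on $[0,\infty)$. Set $\Theta\omega(0)=\omega(0)$ and
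$$\Theta\omega(t)=\int_0^\infty\omega(u)\pi_t(u)\,du,\qquad\pi_t(u)=\frac{\sin\pi\alpha}{\pi}\,\frac{t^\alpha}{u^\alpha(t+u)}.\tag{4}$$
The solution with past $\omega$ is defined by $X_{-u}=\omega(u)$ for $u\geq0$ and $X=\Theta\omega+K\star(a(X)dB)$ at positive times. Its past at time $t$ is $\omega_t=(X_{t-u})_{u\ge0}$. The observed process has past $\omega=0$.

The $\alpha$-stable subordinator has potential density $K$, and its overshoot above $t$ has density $\pi_t$ [1, Chapter III]. Its strong Markov property gives
$$\int_0^xK(x-u)\pi_s(u)\,du=K(x+s),\qquad\int_0^t\pi_{t-v}(u)\pi_s(v)\,dv+\pi_s(t+u)=\pi_{t+s}(u).$$
By the stochastic Fubini theorem,
$$\Theta\omega_t(s)=\Theta\omega(t+s)+\int_0^tK(t+s-v)a(X_v)\,dB_v.$$
Hence $(\omega_t)$ is a Markov process. We denote its semigroup by $P^a_t$.

Let $\phi$ be a smooth even probability density, supported in $[-1,1]$ and positive on $(-1,1)$. Put $\phi_{r,x}=r^{-1}\phi((\cdot-x)/r)$. An *$r$-bump at $x$* is a smooth function $\psi$ supported in $[x-r,x+r]$ with $\|\psi^{(j)}\|_\infty\le C_0r^{-1-j}$ for $j\le3$. It is *centred* if $\int\psi=0$. We fix $C_0$ so large that the functions $\phi_{r',x'}$ with $r'\ge r/3$ and support in $[x-r,x+r]$, and the differences of two of them, are $r$-bumps.

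**Lemma 2.1.** *For every $a\in\mathcal A_1$, every past and every $t\in(0,1]$, the variable $X_t$ has a density $p_t$ such that*
$$p_t(x)\le Ct^{-H},\qquad|p_t(x)-p_t(x')|\le Ct^{-H}\big(|x-x'|/t^H\big)^{1/8}.$$

**Lemma 2.2.** *The occupation measure of $X$ on $[0,1]$ has a continuous density $\mathcal L$, the local time. Uniformly in $a\in\mathcal A_1$ and in $x$,*
$$\Big\|\mathcal L(x)-\int_0^1\phi_{r,x}(X_t)\,dt\Big\|_{L^p}\le C_pr^{1/16},$$
*and the $\frac1{20}$-Hölder seminorm of $\mathcal L$ on $[x-1,x+1]$ has bounded moments of every order.*

### 2.2 Notation for the estimates

Throughout, $n$ is large and $N=\lceil n^\zeta\rceil$, where $\zeta>0$ is small and fixed. We shall need finitely many inequalities of the form $N^C\le n^c$, with $C,c>0$ depending only on $\alpha$ and $\beta$. They hold for $\zeta$ small, and we use them without comment.

Let $\widehat\omega$ be the piecewise linear interpolation of $\omega$ on $h\mathbb N$. For $j\geq1$, let
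$$\Omega_j=\big\{\omega:\ |\omega(u)-\omega(v)|\le(\log n)^j(|u-v|^H+h)\ \text{ for all }u,v\big\}.$$
If $\omega\in\Omega_j$, then $\widehat\omega\in\Omega_{j+1}$, and w.o.p. $\omega_t\in\Omega_{j+1}$ for all $t\le1$. Indeed, $\Theta\omega(t)=\int\omega(tu)\pi_1(u)du$ with $\int u^H\pi_1(u)du<\infty$, and the stochastic integral has sub-Gaussian increments of size $|t-s|^H$, to which chaining applies.

A *functional* is a measurable function of the past, bounded by a fixed power of $n$. Events of negligible probability can thus be ignored in $P_t^aF$. A function $\psi$ on $\mathbb R$ is identified with the functional $\psi(\omega(0))$. We set $\Pi F(\omega)=F(\widehat\omega)$.

The following definitions are uniform in the coefficients in $\mathcal A_1$, and in the points and scales involved.

* $U\prec V$ means that for every $j$ there is $j'$ such that $|U|\le(\log n)^{j'}V$, up to a negligible term, whenever the pasts involved lie in $\Omega_j$.
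* $F$ has *width* $w\geq h$ around $y$ if for every $j$ there is $j'$ such that $F$ is negligible on $\{\omega\in\Omega_j:|\omega(0)-y|>w(\log n)^{j'}\}$.
* $F=\mathcal O(A;w)$ means that $F$ has width $w$ and $F\prec A/w$. Thus $A$ measures the mass of $F$.
* For $n^{-1/H}\le\tau\le1$, $\mathrm{Lip}_\tau F\prec A$ means that $F(\omega)-F(\omega')\prec A\|\omega-\omega'\|_\tau$, where
$$\|f\|_\tau=\sup_{u\ge0}\frac{|f(u)|}{(\tau+u\wedge1)^\alpha}.$$

All inductions below have a bounded number of steps, and all decompositions have $O(\log n)$ terms. The powers of $\log n$ therefore stay bounded.

From (4) and $|\partial_t\pi_t|\le\pi_t/t$ we obtain, for $0<t\le T$ and $n^{-1/H}\le T\le1$,
$$|\Theta f(t)|+t|\partial_t\Theta f(t)|\le CT^\alpha\|f\|_T\log n,\qquad\partial_t\Theta\omega(T)\prec T^{H-1}.\tag{5}$$
The definitions and Lemma 2.1 give
$$F=\mathcal O(A;w)\ \Longrightarrow\ \Pi F=\mathcal O(A;w)\ \text{ and }\ P_T^a|F|=\mathcal O(A;w\vee T^H).\tag{6}$$
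Finally, (2) gives
$$\mathrm{Lip}_\tau F\prec A\ \Longrightarrow\ (P_T^{a'}-P_T^a)F\prec\|a'-a\|_\infty\,A\,T^H\tau^{-\alpha}.\tag{7}$$

## 3 Reconstruction of functionals of the path

### 3.1 Main result

Let $(\omega_t)$ be the pasts of the observed process, whose coefficient is $a$, and put
$$S(F)=\frac1n\sum_{i=1}^nF(\omega_{t_i}).$$
The average $S(\Pi F)$ is a function of the sample, but $S(F)$ in general is not.

Take $\Delta\in h\mathbb N$ with $N^{1/H}h\le\Delta\le N^{-1/H}$. Let $\tau_k=N^k\Delta$, and let $k_*$ be the largest $k$ with $\tau_k\le N^{-1/H}$, so that $k_*\le1/\zeta$. For a trial coefficient $a'$, define
$$F_0=F,\qquad F_{k+1}=P^{a'}_{\tau_{k+1}}(I-\Pi)F_k,\qquad\widehat S^{a'}_\Delta(F)=\sum_{k=0}^{k_*}S(\Pi F_k).\tag{8}$$
The quantity $\widehat S^{a'}_\Delta(F)$ is a function of the sample.

For $A\le1$ and $\Delta^H\le w\le1$, we call $F$ *$(A,\Delta,w)$-regular* if it has width $w$ and $\mathrm{Lip}_\Delta F\prec A\Delta^{1/2}/w$.

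Let $\Xi_n$ be the event that $\omega_t\in\Omega_2$ for all $t\le1$ and that every interval $J$ of length at least $h$ contains at most $n|J|(\log n)^3$ sample points. On $\Xi_n$ we have the deterministic implication
$$F=\mathcal O(A;w)\ \Longrightarrow\ S(F)\prec A.\tag{9}$$

**Theorem 3.1.** *Let $a\in\mathcal A_1$ and let $F$ be $(A,\Delta,w)$-regular.*

*(i) With overwhelming probability,*
$$S(F)-\widehat S^a_\Delta(F)\prec A\Delta^{1/2}\big(w^{-1/2}+N^{1/H}\big).$$

*(ii) Let $a'\in\mathcal A_1$ with $\|a'-a\|_\infty\le\mu$. Let $F'$ be $(A,\Delta,w)$-regular around the same point, and assume that $(I-\Pi)(F'-F)=\mathcal O(\mu AN;w)$. Then, on $\Xi_n$,*
$$\widehat S^{a'}_\Delta(F')-\widehat S^a_\Delta(F)-S(F'-F)\prec\mu AN.$$

We shall take $\Delta\le N^Ch$. Up to powers of $N$, the error in (i) is then at most $(nw)^{-1/2}$ for every $\alpha$. Part (ii) is deterministic on $\Xi_n$, so it applies to a coefficient $a'$ chosen from the data.

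### 3.2 Two preliminary estimates

**Lemma 3.2.** *Let $n^{-1/H}\le\tau\le T\le1$ with $T^H(T/\tau)^\alpha\le1$. If $\mathrm{Lip}_\tau F\prec A$ and $P_T^a|F|\prec A'$, then*
$$\mathrm{Lip}_T(P^a_TF)\prec A+T^{1/2}A'.$$

*Proof.* Take $\omega,\omega'\in\Omega_j$, and set $f=\omega'-\omega$ and $e=\|f\|_T$. If $eT^{1/2}\ge(\log n)^{-3}$, the bound follows from $P^a_TF\prec A'$. We assume the opposite inequality.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. On $[0,T]$ put $g(t)=\chi(t/T)\Theta f(t)$ and $v=L\star\partial_tg$. Then $K\star v=g$, and (5) gives $|v|\le Ce\log n$.

Let $X$ be the solution with past $\omega$. Let $X'$ have past $\omega'$ and solve
$$X'=\Theta\omega'-g+K\star(a(X')dB).$$
Write $\omega_T$ and $\omega'_T$ for the two pasts at time $T$. Let $\mathcal E$ be the stochastic exponential of $\int v\,a(X')^{-1}dB$ at time $T$. By Girsanov's theorem, $P^a_TF(\omega')=\mathbb E[\mathcal EF(\omega'_T)]$.

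Outside an event that is negligible under both measures, $|\log\mathcal E|\le CeT^{1/2}(\log n)^2\le1$ and $\omega_T,\omega'_T\in\Omega_{j+1}$. Therefore
$$\mathbb E[(\mathcal E-1)F(\omega'_T)]\prec eT^{1/2}\,\mathbb E[\mathcal E|F(\omega'_T)|]\prec eT^{1/2}A'.$$

It remains to compare $F(\omega'_T)$ with $F(\omega_T)$. On $[0,T]$,
$$X'_t-X_t=(1-\chi(t/T))\Theta f(t)+Y_t,\qquad\mathbb E\sup_{t\le T}|Y_t|\le CeT^{H+\alpha}\log n,$$
by (2) and (5). The first term vanishes after $T/2$. This term and the old difference $f$ thus sit at lags at least $T/2$, and they contribute at most $Ce\log n$ to $\|\omega'_T-\omega_T\|_\tau$. The contribution of $Y$ has expectation at most $CeT^H(T/\tau)^\alpha\log n$. Hence $\mathbb E|F(\omega'_T)-F(\omega_T)|\prec Ae$. ∎

We recall two classical inequalities.

* The energy inequality [5, Chapter VI]: if $V$ is adapted and nondecreasing, $V_{0-}=0$, and $\mathbb E[V_\infty-V_{\varsigma-}\mid\mathcal F_\varsigma]\le c$ at all stopping times, then $\mathbb EV_\infty^p\le p!\,c^p$.
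* Freedman's inequality [8]: a martingale $Z$ with $Z_0=0$ and increments bounded by $1$ satisfies $\mathbb P(|Z_m|\ge x,\langle Z\rangle_m\le v)\le2e^{-x^2/(2v+2x)}$.

**Lemma 3.3.** *The event $\Xi_n$ holds w.o.p. If $F=\mathcal O(A;w)$, $T\in h\mathbb N$ and $h\le T\le w\le1$, then w.o.p.*
$$S(F)-S(P^a_TF)\prec A\sqrt{T/w}.$$

*Proof.* Consider a subgrid of $[0,1]$ with step $T$ and an interval $J$ with $|J|\ge T$. By Lemma 2.1, the conditional expectation of the number of future visits to $J$ on this subgrid is at most $C\sum_{l\le1/T}|J|(lT)^{-H}\le C|J|/T$. Apply the energy inequality with $p=\lceil(\log n)^2\rceil$. It shows that, w.o.p., the number of visits and its compensator are at most $C(\log n)^2|J|/T$. With $T=h$ and a union bound, this proves the first claim.

Up to negligible errors, we may assume that $|F(\omega)|\le(A/w)(\log n)^j\mathbf 1_J(\omega(0))$ for all $\omega$, where $|J|=w(\log n)^j$. Apart from boundary terms $\prec TA/w$, the difference to be estimated is
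$$h\sum_{t_i+T\le1}\big(F(\omega_{t_i+T})-P_T^aF(\omega_{t_i})\big).$$
This sum splits into $T/h$ martingales, one for each subgrid. By Freedman's inequality, each of them is w.o.p. $\prec(A/w)\sqrt{w/T}$. ∎

### 3.3 Proof of Theorem 3.1

Define $F_k$ by (8) with $a'=a$. Put $A_1=A\Delta^{1/2}/w$, $U_k=(I-\Pi)F_k$ and $w_k=w\vee\tau_k^H$. Both $F_k$ and $U_k$ have width $w_k$, and $w_k\le w(\tau_k/\Delta)^H$. We claim that
$$\mathrm{Lip}_{\tau_k}F_k\prec A_1,\qquad\mathrm{Lip}_{\tau_k}U_k\prec A_1,\qquad U_k\prec A_1h^H\tau_k^{-\alpha}.\tag{10}$$
The first bound implies the other two, because $\|\widehat f\|_{\tau_k}\le2\|f\|_{\tau_k}$ and $\|\omega-\widehat\omega\|_\infty\prec h^H$. It holds for $k=0$ by assumption.

If (10) holds for some $k<k_*$, then Lemma 3.2 applies to $U_k$, since $\tau_{k+1}^HN^\alpha\le1$. As $(h/\tau_k)^H\le1/N$, it gives
$$\mathrm{Lip}_{\tau_{k+1}}F_{k+1}\prec A_1\big(1+N^{1/2}(h/\tau_k)^H\big)\le2A_1.$$
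This proves (10).

For (i), write
$$S(F)-\widehat S_\Delta^a(F)=\sum_{k<k_*}\big(S(U_k)-S(P^a_{\tau_{k+1}}U_k)\big)+S(U_{k_*}).$$
We have $\tau_{k+1}\le\tau_k^H\le w_k$. By Lemma 3.3, the term of index $k$ is w.o.p.
$$\prec A_1h^H\tau_k^{-\alpha}\sqrt{\tau_{k+1}w_k}=A\sqrt{\Delta/w}\;N^{1/2}(h/\tau_k)^H\sqrt{w_k/w}\le A\sqrt{\Delta/w}.$$
By (9), the last term is $\prec A_1h^H\tau_{k_*}^{-\alpha}w_{k_*}\le A\sqrt{\Delta/\tau_{k_*}}$. Since $\tau_{k_*}\ge N^{-2/H}$, assertion (i) follows.

For (ii), define $F'_k$ and $U'_k$ from $(a',F')$. They also satisfy (10). The differences $D_k=F'_k-F_k$ obey
$$D_{k+1}=P^a_{\tau_{k+1}}(I-\Pi)D_k+\big(P^{a'}_{\tau_{k+1}}-P^a_{\tau_{k+1}}\big)U'_k.$$
The last term has width $w_{k+1}$. By (7), its mass is
$$\prec\mu A_1\tau_{k+1}^H\tau_k^{-\alpha}w_{k+1}\le\mu AN^{2H}(\Delta/\tau_k)^{1/2-H}\le\mu AN.$$
Induction and (6) give $D_k=\mathcal O(\mu AN;w_k)$ for $k\ge1$. The left side in (ii) equals $-S((I-\Pi)D_0)+\sum_{k\ge1}S(\Pi D_k)$, so (9) concludes the proof. ∎

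## 4 Statistical application

Set
$$\delta=n^{-1/(2\beta+1)},\qquad\ell=\max(\delta,N^3h^H),\qquad c_0=\min\Big(\frac H8,\frac12-H\Big),\qquad M=N^{2/c_0}.$$
Let $\Delta_1$ and $\Delta_2$ be the smallest multiples of $h$ that are at least $N^{1/H}h$ and $M^2(3\ell)^{1/H}$, respectively. Let $\mathcal Y=h\mathbb Z\cap[-n,n]$.

The family $\mathcal G$ consists of two kinds of pairs $(G,\Delta)$.

* *Squared increments:* the pairs $(G_y,\Delta_1)$ for $y\in\mathcal Y$, where
$$G_y(\omega)=\phi_{\ell,y}(\omega(\Delta_1))\,\min\big\{h^{-2H}(\omega(0)-\omega(h))^2,\ n\big\}.$$
* *Counts*, used only if $\delta<\ell$: the pairs $(\psi_{y,z},\Delta_2)$ for $y,z\in\mathcal Y$ with $|z-y|\le2\ell$, where $\psi_{y,z}=\phi_{\delta,z}-\phi_{\delta,y}$.

Each $S(G)$ is a function of the sample. We define the contrast
$$\mathbb C_n(a')=\max_{(G,\Delta)\in\mathcal G}\big|S(G)-\widehat S^{a'}_\Delta(P^{a'}_\Delta G)\big|,$$
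and let $\widehat a_n\in\mathcal A_\beta$ minimise it up to $1/n$. A measurable choice exists. Indeed, each $\mathbb C_n(a')$ is continuous in the sample, so the infimum can be taken over a fixed countable subset of $\mathcal A_\beta$.

### 4.1 Statistical results

**Theorem 4.1.** *Let $\alpha\in(1/2,1)$, $\beta\ge1$ and $\varepsilon>0$. If $\zeta$ is small enough, then for every $q$, uniformly over $(a,b)$ satisfying (A),*
$$\mathbb P\Big(\sup_{x:\ \mathcal L(x)\ge1/\log n}|\widehat a_n(x)-a(x)|>n^{-\frac\beta{2\beta+1}+\varepsilon}\Big)=O(n^{-q}).$$

**Theorem 4.2.** *Let $\alpha\in(1/2,1)$, $\beta\ge1$ and $b=0$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde a_n}\ \sup_{a\in\mathcal A_\beta}\mathbb P\Big(|\widetilde a_n-a(x_0)|\ge c\,(n\log n)^{-\frac\beta{2\beta+1}},\ \ \mathcal L(x_0)\ge\frac1{\log n}\Big)\ge\frac14,$$
*where the infimum is over all measurable functions of the sample.*

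**Remark 4.3.** The two theorems determine the minimax exponent but leave open factors of order $n^{o(1)}$. The estimator depends on $\alpha,\beta,\Lambda$ and $\varepsilon$, and we make no claim about its computational cost. A restriction to visited levels is unavoidable, as it is for diffusions [17]. For a fixed drift with bounded paths, localisation shows that the probability in Theorem 4.1 still tends to zero. This covers the Lipschitz drifts of [12].

### 4.2 Proofs of the statistical results

#### 4.2.1 The law of the process at fine scales

Put $\eta=n^{-H/2}$ and
$$\kappa=\int_0^\infty(K(u)-K(u-1))^2du,\qquad\gamma=\frac1{H\kappa\,\Gamma(\alpha)^2}.$$

**Lemma 4.4.** *Let $a\in\mathcal A_1$, let $\psi$ be an $r$-bump, and let $h\le r\le T^H\le\eta$. Then $\mathrm{Lip}_T(P_T^a\psi)\prec T^{1/2-H}$. If $\psi$ is centred and $T\ge M^2r^{1/H}$, then $\mathrm{Lip}_T(P_T^a\psi)\prec N^{-2}T^{1/2-H}$.*

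*Proof.* By (2) and (5), $\mathrm{Lip}_T(P_T^a\psi)\prec r^{-2}T^\alpha$. This gives the first claim for $T\le2r^{1/H}$.

Suppose that the first claim holds at a time $\tau\geq r^{1/H}$, and let $2\tau\le T\le M\tau$. By Lemma 2.1, $P^a_\tau\psi=\mathcal O(s;\tau^H)$, where $s=1$ in general and $s=(r/\tau^H)^{1/8}$ if $\psi$ is centred. Apply Lemma 3.2 over the time $T-\tau$ to $F=P_\tau^a\psi$, and use (6). This gives
$$\mathrm{Lip}_T(P_T^a\psi)\prec T^{1/2-H}\big((\tau/T)^{1/2-H}+s\big).$$
A bounded number of such steps proves the first claim. For the second, take $\tau=T/M$. The bracket is then at most $2M^{-c_0}=2N^{-2}$. ∎

**Proposition 4.5.** *Let $a,a'\in\mathcal A_1$ and $d=a'-a$, with $\|d\|_\infty\le\mu\le\eta$. Let $\psi$ be a centred $r$-bump at $z$, with $r\ge h$. If $M^2r^{1/H}\le\Delta$ and $\Delta^H\le\eta$, then*
$$(P_\Delta^{a'}-P_\Delta^a)\psi=-\frac{\gamma}{a(z)}\,\langle\psi,d\rangle\,P_\Delta^a\phi_{r,z}+\mathcal O(\mu N^{-2};\Delta^H),\tag{11}$$
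*where $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\mathbb R)$.*

At $H=1/2$ the constant $\gamma$ equals $2$, in agreement with the speed density $a^{-2}$ of a driftless diffusion.

*Proof.* We first prove (11) when $\Delta$ equals $\tau:=M^2r^{1/H}$. Put $\rho=\tau^H=M^{2H}r$ and $\sigma=a(z)$. All terms have width $\rho$, so we may fix a past with $\omega(0)-z\prec\rho$.

Let $X$ and $X'$ be the solutions with this past and with coefficients $a$ and $a'$. Let $X^0=\Theta\omega+\sigma K\star dB$. We write $p^0$ for the density of $X^0_\tau$, and $g_v$ for the centred Gaussian density with variance $v$.

*Step 1: linearisation.* In every $L^p$ and uniformly on $[0,\tau]$, we have $X'-X\prec\mu\rho$ and $X-X^0\prec\rho^2\le\eta\rho$. Since $a'(X')-a(X)=d(X)+O(|X'-X|)$, we also have
$$X'_\tau-X_\tau-\int_0^\tau K(\tau-s)d(X_s)\,dB_s\prec\mu\eta\rho.$$
Expand $\psi(X'_\tau)-\psi(X_\tau)$ with the derivative evaluated at $X^0_\tau$, and integrate by parts on the Wiener space. Up to an error $\prec\mu\eta M^{6H}/\rho$, this shows that $(P^{a'}_\tau-P^a_\tau)\psi$ equals
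$$\sigma\int_0^\tau K(u)^2\,\mathbb E\big[\psi''(X^0_\tau)\,d(X_{\tau-u})\big]\,du.\tag{12}$$

*Step 2: large lags.* Let $u\ge u_1:=M^{1/2}r^{1/H}$. Given $\mathcal F_{\tau-u}$, the variable $X^0_\tau$ is Gaussian, with some mean $m$ and with variance $v\asymp u^{2H}\ge r^2$. Since $\psi$ is centred,
$$|\psi''*g_v(m)|\le Crv^{-3/2}g_{2v}(m-z).$$
Moreover $\mathbb Eg_{2v}(m-z)\le C/\rho$, because $m$ is Gaussian and $2v+\operatorname{Var}m\ge\operatorname{Var}X^0_\tau$. These lags therefore contribute to (12) at most
$$C\mu\rho^{-1}r\int_{u_1}^\infty u^{-1-H}du\le C\mu M^{-H/2}/\rho.$$

*Step 3: replacing $X$ by $X^0$ inside $d$.* Let $s=\tau-u$ with $u\le u_1$. We need an error proportional to $\mu$, which the Lipschitz bound on $d$ does not give. Set $\bar d=d*\phi_{\eta^{1/2}\rho,0}$. Then
$$\mathbb E|\bar d(X_s)-\bar d(X^0_s)|\prec\mu\eta^{1/2}.$$

Define $s'$ by $(s')^H=\eta^{1/4}\rho$. Let $\widetilde X$ be $X^0_\tau$ with the noise on $[s-s',s]$ removed, so that $\mathbb E|\widetilde X-X^0_\tau|\le C\eta^{1/4}\rho$. Given $\mathcal F_{s-s'}$, the variables $\widetilde X$ and $X_s$ are independent.

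The conditional density of $X_s$ satisfies Lemma 2.1 at time $s'$, and it has negligible mass outside an interval of length $(s')^H\log n$. Moving the convolution from $d$ to this density gives
$$\mathbb E[(d-\bar d)(X_s)\mid\mathcal F_{s-s'}]\prec\mu\eta^{1/32}.$$
The same bound holds for $X_s^0$. Combining these estimates, we find
$$\mathbb E\big[\psi''(X^0_\tau)\big(d(X_s)-d(X_s^0)\big)\big]\prec\mu\eta^{1/32}r^{-3}.$$
The replacement thus changes (12) by $\prec\mu\eta^{1/32}M^{6H}/\rho$.

*Step 4: the Gaussian term.* For $u\le u_1$, put $W=X^0_\tau-X^0_{\tau-u}$. By (5) and the Itô isometry,
$$\mathbb EW\prec\rho u/\tau,\qquad\operatorname{Var}W=\sigma^2\kappa u^{2H}\big(1+O(u/\tau)\big),\qquad\operatorname{Cov}(X^0_\tau,W)=O(u^{2H}).$$
For $x$ in the support of $\psi$, we have $x-\mathbb EX^0_\tau\prec\rho$. Hence the law of $W$ given $X^0_\tau=x$ is within total variation $\prec(u/\tau)^H\le M^{-3H/2}$ of $\mathcal N(0,v(u))$, where $v(u)=\sigma^2\kappa u^{2H}$. Also $|p^0(x)-p^0(z)|\le CM^{-2H}/\rho$. It follows that
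$$\mathbb E[\psi''(X_\tau^0)d(X^0_{\tau-u})]-p^0(z)\langle\psi''*g_{v(u)},d\rangle\prec\mu r^{-2}M^{-3H/2}/\rho.$$
Since $\int_0^{u_1}K^2\le CM^Hr^2$, the integrated error is $\prec\mu M^{-H/2}/\rho$.

The change of variable $v=v(u)$ and the heat equation give
$$\sigma\int_0^{u_1}K(u)^2\,\psi''*g_{v(u)}\,du=\frac\gamma\sigma\big(\psi*g_{v(u_1)}-\psi\big).$$
Here $\|\psi*g_{v(u_1)}\|_{L^1}\le CM^{-H/2}$, because $\psi$ is centred. Finally, $p^0(z)-P^a_\tau\phi_{r,z}\prec r/\rho^2+\eta\rho/r^2$. All the errors are $\prec\mu N^{-2}/\rho$, which proves (11) for $\Delta=\tau$.

*Step 5: longer times.* Choose $\tau=s_0<\dots<s_J=\Delta$ with $s_{j+1}\le2s_j$ and $J=O(\log n)$. Then
$$P_\Delta^{a'}-P_\Delta^a=P^a_{\Delta-\tau}(P_\tau^{a'}-P_\tau^a)+\sum_{j<J}P^a_{\Delta-s_{j+1}}\big(P^{a'}_{s_{j+1}-s_j}-P^a_{s_{j+1}-s_j}\big)P^{a'}_{s_j}.$$
Apply this identity to $\psi$. By the case already proved and (6), the first term gives the right side of (11). By Lemma 4.4 and (7),
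$$\big(P^{a'}_{s_{j+1}-s_j}-P^a_{s_{j+1}-s_j}\big)P^{a'}_{s_j}\psi=\mathcal O(\mu N^{-2};s_j^H).$$
Another use of (6) completes the proof. ∎

#### 4.2.2 Proof of Theorem 4.1

*Step 1: regularity.* Let $a'\in\mathcal A_1$, and suppose first that $\delta<\ell$. Write
$$\psi_{y,z}=(\phi_{\delta,z}-\phi_{\ell,z})+(\phi_{\ell,z}-\phi_{\ell,y})+(\phi_{\ell,y}-\phi_{\delta,y})$$
and split the outer terms dyadically. This expresses $\psi_{y,z}$ as a sum of $O(\log n)$ centred bumps at $y$ or $z$, with radii in $[\delta,3\ell]$. By Lemma 4.4, $P^{a'}_{\Delta_2}\psi_{y,z}$ is $(N^{-2},\Delta_2,\Delta_2^H)$-regular.

For the squared increments, let $K_h(u)=K(u)-K(u-h)$, and let $X'$ be the solution with coefficient $a'$ and past $\omega$. Up to a negligible term, the Itô isometry gives
$$P^{a'}_{\Delta_1}G_y(\omega)=\frac{\phi_{\ell,y}(\omega(0))}{h^{2H}}\Big[\big(\Theta\omega(\Delta_1)-\Theta\omega(\Delta_1-h)\big)^2+\int_0^{\Delta_1}K_h(u)^2\,\mathbb E\,a'(X'_{\Delta_1-u})^2\,du\Big].\tag{13}$$
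By (2) and (5),
$$\mathrm{Lip}_{\Delta_1}(P^{a'}_{\Delta_1}G_y)\prec\frac{\Delta_1^{1/2}}\ell\Big(\frac{\Delta_1^H}\ell+\Big(\frac h{\Delta_1}\Big)^{2-2H}+\Delta_1^H\Big).$$
The three terms come from the factor $\phi_{\ell,y}$ and from the two summands in (13). Each is $O(N^{-2})$, so $P^{a'}_{\Delta_1}G_y$ is $(N^{-2},\Delta_1,\ell)$-regular.

*Step 2: the contrast at the true coefficient.* We have $G_y=\mathcal O(1;\ell)$ and $\phi_{\delta,z}=\mathcal O(1;\delta)$. The lags used in $\mathcal G$ are at most $N^Ch$, with $C$ depending only on $H$. Also $(n\delta)^{-1/2}=\delta^\beta$.

Lemma 3.3, Theorem 3.1(i) and a union bound show that w.o.p. $\mathbb C_n(a)\le N^{C_1}\delta^\beta$, where $C_1$ depends only on $H$. Consequently, for all $(G,\Delta)\in\mathcal G$,
$$\big|\widehat S^{\widehat a_n}_\Delta(P_\Delta^{\widehat a_n}G)-\widehat S^a_\Delta(P^a_\Delta G)\big|\le3N^{C_1}\delta^\beta.\tag{14}$$

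By Lemmas 2.2 and 3.3, the following also hold w.o.p.:

* the event $\Xi_n$;
* the $\frac1{20}$-Hölder seminorm of $\mathcal L$ is at most $N^{1/100}$ on every unit interval;
* if $\delta<\ell$, then $|S(P^a_{\Delta_2}\phi_{\ell,y})-S(\phi_{\ell,y})|\le1/N$ for all $y\in\mathcal Y$.

From now on we argue deterministically on the intersection of these events.

*Step 3: localisation.* Put $d=\widehat a_n-a$, $C_2=\max(C_1+1,\beta)$ and $R=N^{-1/2}$. Suppose that $|d(x)|>N^{C_2}\delta^\beta$ at a point with $\mathcal L(x)\ge1/\log n$.

Start at the point of $\mathcal Y$ nearest to $x$. Whenever a point of $\mathcal Y$ within distance $R$ has a value of $|d|$ more than twice the current one, move there. The procedure stops after $O(\log n)$ moves, at a point $y$. With $\mu=3|d(y)|$, we have
$$|y-x|\le CR\log n,\qquad\mu\ge N^{C_2}\delta^\beta,\qquad|d|\le\mu\ \text{ on }[y-R,y+R].$$

On $\Xi_n$, we have $S(\phi_{\ell,y})-\int_0^1\phi_{\ell,y}(X_t)dt\prec h^H/\ell\le N^{-3}$. Together with the Hölder bound on $\mathcal L$, this yields
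$$S(\phi_{\ell,y})\ge\frac1{2\log n}.\tag{15}$$

Let $a'$ be the pointwise median of $a-\mu$, $\widehat a_n$ and $a+\mu$. Then $a'\in\mathcal A_1$, $\|a'-a\|_\infty\le\mu$, and $a'=\widehat a_n$ on $[y-R,y+R]$.

For $G=G_y$ or $G=\psi_{y,z}$, all the functionals built from $P_\Delta G$ by (8) have width at most $1/N$ around $y$. During each time span involved, the solution moves by $\prec1/N$, so w.o.p. it stays in $[y-R,y+R]$. By induction on $k$, replacing $\widehat a_n$ by $a'$ changes these functionals by negligible terms. For these $G$, (14) thus gives
$$\widehat S^{a'}_\Delta(P_\Delta^{a'}G)-\widehat S^a_\Delta(P^a_\Delta G)\prec\mu/N.\tag{16}$$

*Step 4: the error is locally almost constant.* We claim that
$$d(z)-d(y)\prec\mu/N\qquad\text{for }|z-y|\le2\ell.\tag{17}$$
By the interpolation inequality on intervals of length $N\delta$, the Lipschitz constant of $d$ on $[y-R/2,y+R/2]$ is at most
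$$C\Big(\frac\mu{N\delta}+(N\delta)^{\beta-1}\Big)\le\frac{2C\mu}{N\delta}.\tag{18}$$
This proves (17) if $\ell=\delta$. If $\ell=N^3h^H$ and $\mu>\eta$, then (17) holds because $d$ is $2\Lambda$-Lipschitz.

There remains the case $\delta<\ell$ and $\mu\le\eta$. Take $z\in\mathcal Y$ with $|z-y|\le2\ell$, and apply Proposition 4.5 to each bump in the decomposition of $\psi_{y,z}$. Since $\ell/\Delta_2^H\le M^{-2H}$, Lemma 2.1 allows us to replace each mollifier in (11) by $\phi_{\ell,y}$. We may also replace $a(z)$ by $a(y)$. We obtain
$$(P^{a'}_{\Delta_2}-P^a_{\Delta_2})\psi_{y,z}=-\frac\gamma{a(y)}\langle\psi_{y,z},d\rangle\,P^a_{\Delta_2}\phi_{\ell,y}+\mathcal O(\mu N^{-2};\Delta_2^H).$$

By Lemma 4.4, $(I-\Pi)P^a_{\Delta_2}\phi_{\ell,y}=\mathcal O((h/\Delta_2)^H;\Delta_2^H)$, and $(h/\Delta_2)^H\le N^{-3}$. Theorem 3.1(ii) therefore applies with $A=N^{-2}$. Combined with (16), it gives
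$$\langle\psi_{y,z},d\rangle\,S(P^a_{\Delta_2}\phi_{\ell,y})\prec\mu/N.$$
The second factor is at least $1/(3\log n)$, by (15) and Step 2. The first is $d(z)-d(y)+O(\mu/N)$, by (18). This proves (17) on the grid, and hence for all $z$.

*Step 5: conclusion.* If $|\omega(0)-y|\le\ell$ and $\omega\in\Omega_j$, the solution stays w.o.p. in $[y-2\ell,y+2\ell]$ until time $\Delta_1$. The first summand in (13) does not depend on the coefficient. By (2), (13) and (17),
$$(P^{a'}_{\Delta_1}-P^a_{\Delta_1})G_y=\kappa_n\big(a'(y)^2-a(y)^2\big)\phi_{\ell,y}+\mathcal O(\mu/N;\ell),$$
where $\kappa_n=h^{-2H}\int_0^{\Delta_1}K_h^2\to\kappa$.

The leading term is invariant under $\Pi$, so Theorem 3.1(ii) applies again. With (15) and (16), it gives $d(y)\prec\mu/N$. For large $n$, this contradicts $\mu=3|d(y)|$.

Hence $|\widehat a_n-a|\le N^{C_2}\delta^\beta$ on $\{\mathcal L\ge1/\log n\}$. The constant $C_2$ does not depend on $\zeta$, so it suffices to take $\zeta<\varepsilon/C_2$. ∎

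#### 4.2.3 Proof of Theorem 4.2

We shall steer one solution so that it almost meets the other at every observation time. The next lemma disposes of the remaining gap. Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$.

**Lemma 4.6.** *Let $a\in\mathcal A_1$ and $Y=(X_{t_1},\dots,X_{t_n})$. Let $\xi$ be an independent standard Gaussian vector. Then $\mathrm{TV}(Y,Y+n^{-4}\xi)\le Cn^{-1/2}$.*

*Proof.* For $\tau\le h$ and $\lambda>0$, put $g=\lambda\varphi((\cdot-t_i)/\tau)$ and $v=L\star\partial_tg$. Then $K\star v=g$, and scaling gives $\|v\|_{L^2}\le C\lambda\tau^{-H}$.

Let $X'=g+K\star(a(X')dB)$. By (3), $\mathrm{TV}(X,X')\le C\lambda\tau^{-H}$. Since $K^2\star g^2\le C\lambda^2\tau^{2H}$, Gronwall's lemma gives $\|X'_t-X_t-g(t)\|_{L^2}\le C\lambda\tau^H$. Dividing by $\lambda$ and letting $\lambda\to0$, we obtain, for $\Phi\in C_b^1(\mathbb R^n)$,
$$|\mathbb E\,\partial_i\Phi(Y)|\le C\big(\tau^{-H}\|\Phi\|_\infty+\sqrt n\,\tau^H\|\nabla\Phi\|_\infty\big).$$

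Let $\Psi$ be continuous with $|\Psi|\le1$, and put $\Psi_s=\mathbb E\Psi(\cdot+\sqrt s\,\xi)$ for $s\le n^{-8}$. Take $\Phi=\partial_i\Psi_s$, so that $\|\Phi\|_\infty\le s^{-1/2}$ and $\|\nabla\Phi\|_\infty\le2/s$, and choose $\tau^H=s^{1/4}$. The heat equation gives
$$|\partial_s\mathbb E\Psi_s(Y)|\le Cn^{3/2}s^{-3/4}.$$
It remains to integrate over $(0,n^{-8}]$. ∎

Put $r=(n\log n)^{-1/(2\beta+1)}$. Let $a_0=1$ and $a_1=1+\mu\varphi(\cdot/r)$, where $\mu=c_1r^\beta$. Both functions belong to $\mathcal A_\beta$ if $c_1$ is small. Let $Y^0$ and $Y^1$ be the corresponding samples, and let $X=K\star dB$.

With $\chi$ as in Lemma 3.2, set $\nu=L\star\partial_t(K\chi)$. This function is locally bounded. The identity $L\star(K\chi)=1-L\star(K(1-\chi))$ shows that $\nu(t)=O(t^{-1-\alpha})$ at infinity, so $\nu\in L^2$. The rescaled function $\nu_u=u^{-1}\nu(\cdot/u)$ satisfies
$$K\star\nu_u(t)=K(t)\chi(t/u),\qquad\|\nu_u\|_{L^2}^2=C/u.$$

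Let $u_0=n^{-5/H}$ and $u(s)=\max(h\lceil s/h\rceil-s,\,u_0)$. Picard iteration gives a solution of
$$E_t=\int_0^tK(t-s)\Big(1-\chi\Big(\frac{t-s}{u(s)}\Big)\Big)g_s\,dB_s,\qquad g_s=a_1(X_s+E_s)-1.$$
Put $X'=X+E$ and $v_t=\int_0^t\nu_{u(s)}(t-s)g_s\,dB_s$. By the stochastic Fubini theorem,
$$X'=K\star\big(a_1(X')dB-v\,dt\big).$$

Since $X_s$ is Gaussian with variance of order $s^{2H}$,
$$\mathbb Eg_s^2\le C\mu^2rs^{-H}+C\int_0^sK(s-t)^2\,\mathbb Eg_t^2\,dt.$$
Gronwall's lemma gives $\mathbb Eg_s^2\le C\mu^2rs^{-H}$. Therefore
$$\mathbb E\int_0^1v_t^2\,dt\le C\int_0^1\frac{\mathbb Eg_s^2}{u(s)}\,ds\le C\mu^2r\,n\log n=Cc_1^2.$$
By (3), the sample $Y'$ of $X'$ satisfies $\mathrm{TV}(Y',Y^1)\le Cc_1$.

The integrand defining $E_{t_i}$ vanishes when $t_i-s\ge u_0$, since then $u(s)\le t_i-s$. Hence $\mathbb E|Y'-Y^0|\le C\sqrt n\,u_0^H=Cn^{-9/2}$. Conditioning on $(Y^0,Y')$, we get
$$\mathrm{TV}(Y^0+n^{-4}\xi,\ Y'+n^{-4}\xi)\le Cn^{-1/2}.$$
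Lemma 4.6, applied to $Y^0$ and to $Y^1$, now gives $\mathrm{TV}(Y^0,Y^1)\le Cc_1+o(1)$. This is at most $1/2$ if $c_1$ is small. As $a_1(0)-a_0(0)=\mu$, every estimator has an error of at least $\mu/2$, with probability at least $1/4$, under one of the two coefficients.

It remains to show that $\mathbb P(\mathcal L(0)\ge1/\log n)\to1$ under both. Under $a_0$, self-similarity shows that the probability that the local time at $0$ on $[0,t]$ is positive does not depend on $t$. This probability is nonzero because $\mathbb E\mathcal L(0)>0$, so it equals $1$ by Blumenthal's law. By (2) and Lemma 2.2, the local time at $0$ under $a_1$ converges in probability to that under $a_0$. The theorem follows with $c=c_1/2$. ∎

## 5 Appendix

**Proof of Lemma 2.1.** Rescaling time by $t$ and space by $t^H$ preserves $\mathcal A_1$, so we may take $t=1$. Define
$$Q(r)=\sup_{x,\ r'\ge r}\frac{\mathbb P(|X_1-x|\le r')}{r'}\le\frac1r.$$
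Let $\psi$ be a centred $r$-bump at $x$, with $r\le1$, and choose $\tau$ so that $\tau^H=r^{3/4}$. Put $m_s=\mathbb E[X_s\mid\mathcal F_{1-\tau}]$ and
$$\widetilde X=m_1+\int_{1-\tau}^1K(1-s)a(m_s)\,dB_s.$$
Given $\mathcal F_{1-\tau}$, the variable $\widetilde X$ is Gaussian with variance of order $\tau^{2H}$, and $X_1-\widetilde X$ has $L^2$ norm at most $C\tau^{2H}$. Thus
$$|\mathbb E[\psi(X_1)\mid\mathcal F_{1-\tau}]|\le C\big(r\tau^{-2H}+r^{-2}\tau^{2H}\big)\le Cr^{-1/2}.$$

Moment bounds give $\mathbb P(|X_1-m_1|\ge r^{5/8})\le Cr^2$. The event $\{|m_1-x|>2r^{5/8}\}$ therefore contributes at most $Cr$ to $\mathbb E\psi(X_1)$. Its complement has probability at most $3r^{5/8}Q(r)+Cr^2$. Hence
$$|\mathbb E\psi(X_1)|\le Cr^{1/8}(1+Q(r)).\tag{19}$$

For $r\le r'\le r_0$, bound $\mathbb P(|X_1-x|\le r')/r'$ by $C\,\mathbb E\phi_{2r',x}(X_1)$, and telescope dyadically up to the scale $r_0$. By (19),
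$$Q(r)\le C/r_0+Cr_0^{1/8}(1+Q(r)).$$
Taking $r_0$ small shows that $Q$ is bounded by a constant.

It now follows from (19) that $\mathbb E\phi_{r,x}(X_1)$ converges uniformly in $x$, at the rate $r^{1/8}$, to a bounded density $p_1(x)$. Applying (19) to $\phi_{r,x}-\phi_{r,x'}$ with $r=|x-x'|$ gives the Hölder bound. ∎

**Proof of Lemma 2.2.** Let $\psi$ be a centred $r$-bump. Lemma 2.1 and the Markov property give, for $s<t$,
$$|\mathbb E[\psi(X_t)\mid\mathcal F_s]|\le Cr^{1/8}(t-s)^{-9H/8},\qquad\mathbb E[|\psi(X_t)|\mid\mathcal F_s]\le C(t-s)^{-H}.$$
Both singularities are integrable. Expanding the square, we get
$$\mathbb E\Big[\Big(\int_s^1\psi(X_t)\,dt\Big)^2\,\Big|\,\mathcal F_s\Big]\le Cr^{1/8}.$$

Apply the energy inequality to the bracket of the continuous martingale $\mathbb E[\int_0^1\psi(X_t)dt\mid\mathcal F_s]$ in the Brownian filtration. With the Burkholder–Davis–Gundy inequality, this yields $\|\int_0^1\psi(X_t)dt\|_{L^p}\le C_pr^{1/16}$.

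By dyadic telescoping, $\int_0^1\phi_{r,x}(X_t)dt$ converges in $L^p$ at this rate, uniformly in $x$. The limit $\mathcal L(x)$ is an occupation density and satisfies $\|\mathcal L(x)-\mathcal L(x')\|_{L^p}\le C_p|x-x'|^{1/16}$. Kolmogorov's criterion completes the proof. ∎

## References

1. J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.
2. C. H. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski. Statistical inference for rough volatility: central limit theorems. *Ann. Appl. Probab.* 34, 2024.
3. J. M. Corcuera, E. Hedevang, M. S. Pakkanen and M. Podolskij. Asymptotic theory for Brownian semi-stationary processes with application to turbulence. *Stochastic Process. Appl.* 123, 2013.
4. A. Debussche and M. Romito. Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probab. Theory Related Fields* 158, 2014.
5. C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.
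6. D. Florens-Zmirou. On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* 30, 1993.
7. N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.
8. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
9. M. Friesen. Regular occupation measures of Volterra processes. Preprint, 2024.
10. M. Friesen and P. Jin. Volterra square-root process: stationarity and regularity of the law. *Ann. Appl. Probab.* 34, 2024.
11. J. Gatheral, T. Jaisson and M. Rosenbaum. Volatility is rough. *Quant. Finance* 18, 2018.
12. A. Gloter and N. Yoshida. Drift estimation for rough processes under small noise asymptotic: QMLE approach. arXiv:2510.09028, 2025.
13. E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2004.
14. M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. *Ann. Probab.* 33, 2005.
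15. M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164, 2006.
16. Y. Hamaguchi. Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations. *Stochastic Process. Appl.* 178, 2024.
17. M. Hoffmann. On estimating the diffusion coefficient: parametric versus nonparametric. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.
18. J. Jacod. Non-parametric kernel estimation of the coefficient of a diffusion. *Scand. J. Statist.* 27, 2000.
19. V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* 23, 2021.
20. C. J. Nuzman and H. V. Poor. Linear estimation of self-similar processes via Lamperti's transformation. *J. Appl. Probab.* 37, 2000.
21. A. Pannier. Functional integration by parts formulae for stochastic Volterra processes. arXiv:2605.30068, 2026.
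22. F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39, 2011.
23. X. Zhang. Stochastic Volterra equations in Banach spaces and stochastic partial differential equation. *J. Funct. Anal.* 258, 2010.
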